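# Horizon-Uniform Stationary Policies and Non-Cyclic Optima in Generalized Joint Replenishment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adelman and Klabjan proved that the deterministic generalized joint replenishment problem has a stationary policy of minimum long-run average cost. Under the same assumptions, we construct one stationary policy whose total cost, from every initial inventory and over every finite horizon, exceeds the optimum for that horizon by at most an explicit constant. When order size is unlimited, the constant is the fixed cost of one order of all items, and this is best possible. The policy comes from a Lipschitz solution of the optimality equation that is valid at every state.

We then study the classical uncapacitated problem with major and minor costs. We show that there are three-item instances in which no cyclic schedule is optimal, even if groups of items may follow independent cycles. This answers a question of Adelman and Klabjan. Nevertheless, in every classical instance the gap of the best cyclic schedules with at most $N$ orders decays faster than any power of $N$.

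**Keywords.** Joint replenishment, stationary policy, optimality equation, finite horizon, cyclic schedule.

## 1 Introduction

For most of its history, the joint replenishment problem was studied through restricted classes of schedules, such as the power-of-two policies of Roundy (1985). Federgruen and Zheng (1992) observed that even the existence of an unrestricted optimum was unsettled. Hassin and Megiddo (1991) had treated a single-item model, and Sun (2004) later treated an uncapacitated multi-stage one. Adelman and Klabjan (2005) settled the question for arbitrary monotone fixed costs, storage limits and vehicle capacity. Their main theorem gives a stationary rule that minimizes long-run average cost from every initial state.

Two matters remained. First, average optimality tolerates any loss of order $o(T)$ over a horizon $T$. With finite storage limits, some bound on this loss can be extracted from their bounded dual solution. That solution, however, has no explicit size, is only known to be measurable, and is only shown to satisfy the optimality equation on part of the state space.

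Second, their examples without a cyclic optimum consist of two items that gain nothing from being ordered together, each following its own cycle. They asked whether some optimal policy always splits into independent cyclic schedules on groups of items.

Later work has concentrated on computation. Klabjan and Adelman (2007) and Adelman and Klabjan (2012) approximate the dual solution by ridge functions, and Segev (2025) gives an approximation scheme for dynamic policies in the classical problem. To our knowledge, neither matter above has been resolved.

The paper has three main results.

- **Theorem 1.** In the full model of Adelman and Klabjan, one stationary rule is within an explicit constant $\Gamma$ of optimal for all horizons and initial states simultaneously. Without a vehicle capacity, $\Gamma$ is the fixed cost of one order of all items, which is best possible. The rule attains the optimality equation everywhere, with a monotone Lipschitz bias function.
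- **Theorem 2.** The decomposition question has a negative answer, already in the classical uncapacitated problem with three items and a positive major cost.
- **Theorem 3.** In the classical problem, cyclic schedules approach the optimum at a superpolynomial rate. For almost all fixed costs, the optimal order frequencies are in rational proportion.

Several of our tools have precedents.

- Obtaining a bias function from finite-horizon values is familiar from deterministic control and weak KAM theory (Leizarowitz, 1985; Fathi, 1997). Here costs are discontinuous and inventories are constrained, and Lemma 1 supplies the missing regularity.
- Postponing orders to stockout times follows Adelman (2003). Lemma 2 is a variant of Proposition 1 of Adelman and Klabjan (2005).
- Theorem 2 uses the crossing argument of Aubry and Le Daeron (1983), and a covering argument like the one Blondel, Theys and Vladimirov (2003) applied to matrix products.
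- Theorem 3 uses a lemma of Bressaud and Quas (2007) and the decay of inverses of band matrices (Demko, Moss and Smith, 1984). Locking at rational frequencies is a known phenomenon in ergodic optimization (Bousch, 2000).

### 1.1 Finite Horizons and the Classical EOQ Problem

One item already displays the constant. Let the fixed cost be $C$, the demand rate $\lambda$ and the holding cost rate $h$. The economic order quantity (EOQ) rule orders every $T^*=\sqrt{2C/(h\lambda)}$ time units, at average cost $J^*=2C/T^*$. From zero stock, over a horizon $T=(k+\theta)T^*$ with $k$ an integer and $0<\theta\le1$, it pays

$$2Ck+C+C(2\theta-\theta^2)=J^*T+C(1-\theta^2).$$

A planner who knows $T$ pays at least $J^*T$, because a plan that ends with zero stock can be repeated forever. Knowing the horizon is therefore worth at most $C$. The EOQ rule loses only because it ends with stock on hand, and one order could have supplied that stock. The same explanation will work for many items, although no optimal cycle need be available.

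### 1.2 Outline

Section 2 gives the model and the main theorem. Section 3 solves the optimality equation, and Section 4 completes the proof of the main theorem. Section 5 treats cyclic schedules.

## 2 Problem Description

Each item $i$ of a finite set $\mathcal I$ has a demand rate $\lambda_i>0$, a holding cost rate $h_i\ge0$ and a storage limit $\overline X_i\in(0,\infty]$. We assume that $h_i>0$ or $\overline X_i<\infty$. Operations on vectors are componentwise, and $|a|=\sum_i|a_i|$. The feasible inventories form the set $Y=\{x\in\mathbb R_+^{\mathcal I}:x\le\overline X\}$.

An *order* is a vector $a\ge0$ with $0<|a|\le\overline A$, where $\overline A\in(0,\infty]$. It costs $C(a)=C_{\operatorname{supp}(a)}$, where $0<C_I\le C_{I'}<\infty$ for $\emptyset\ne I\subseteq I'$. We put $C(0)=0$.

A *schedule* $\pi$ from $x\in Y$ is a list of orders at nondecreasing times, finitely many in each bounded interval, such that

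$$x(t)=x+D(t)-\lambda t\in Y\qquad(t\ge0).$$

Here $D(t)$ is the sum of the orders placed strictly before $t$. Simultaneous orders are allowed and are charged separately. Define

$$G_T(\pi)=\sum_{\text{orders }a\text{ before }T}C(a)+\int_0^T h\cdot x(t)\,dt,\qquad V_T(x)=\inf_{\pi\text{ from }x}G_T(\pi).$$

Any plan that is feasible up to time $T$ can be continued forever. Thus $V_T(x)$ is the optimal cost for horizon $T$ with free terminal inventory.

Let $X=\{x\in Y:\min_ix_i=0\}$, and let $A(x)$ be the set of orders $a$ with $x+a\in Y$. Holding $x$ until it is consumed costs $S(x)=\sum_ih_ix_i^2/(2\lambda_i)$. Put

$$\tau(x,a)=\min_i\frac{x_i+a_i}{\lambda_i},\qquad s(x,a)=x+a-\lambda\tau(x,a),\qquad c(x,a)=C(a)+S(x+a)-S(x).$$

A *stationary rule* is a Borel map $f$ on $Y$ with $f(x)\in A(x)$ on $X$ and $f(x)=0$ elsewhere. From $x_0=x$ it generates

$$a_n=f(x_n),\qquad t_n=\tau(x_n,a_n),\qquad x_{n+1}=s(x_n,a_n).\tag{1}$$

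The theorem of Adelman and Klabjan states that some rule minimizes $\limsup_N\sum_{n<N}c(x_n,a_n)/\sum_{n<N}t_n$ among all feasible sequences, with a value independent of $x$.

For $\eta\ge0$ define the finite numbers

$$B_i(\eta)=\min\Big\{\overline X_i,\ \inf_{0<q\le\overline A}\Big(q+\frac{\lambda_i(C_{\{i\}}+\eta)}{h_iq}\Big)\Big\},$$

where the infimum is $\infty$ if $h_i=0$. Finally, let

$$B=B(0),\qquad \Gamma=C_{\mathcal I}\max\{1,\lceil |B|/\overline A\rceil\},\qquad \delta(x,y)=\max_i\frac{(x_i-y_i)^+}{\lambda_i}.$$

In particular, $\Gamma=C_{\mathcal I}$ when $\overline A=\infty$.

**Theorem 1.** *There are a constant $J^*$, a function $w:Y\to\mathbb R$ and a stationary rule $f$ with the following properties.*

*(a) For all $x,y\in Y$, $w(y)-w(x)\le J^*\delta(x,y)$. Thus $w$ is nonincreasing and Lipschitz. For every $x\in X$,*

$$w(x)=\min_{a\in A(x)}\{c(x,a)-J^*\tau(x,a)+w(s(x,a))\},\tag{2}$$

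*and $f(x)$ attains the minimum.*

*(b) From every $x\in Y$, the rule generates a schedule $\pi_x^f$, and*

$$G_T(\pi_x^f)\le V_T(x)+\Gamma\qquad\text{for every }T\ge0.\tag{3}$$

*Moreover $V_T(x)/T\to J^*$, and $f$ attains the optimal long-run average cost $J^*$.*

*(c) If $\overline A=\overline X_i=\infty$ for all $i$ and all the $C_I$ are equal, then no schedule from $0$ satisfies (3) with a constant smaller than $\Gamma=C_{\mathcal I}$.*

The cost of a schedule discounted at rate $r>0$ equals $\int_0^\infty re^{-rT}G_T\,dT$. By (3), the same rule is therefore within $\Gamma$ of optimal for every discount rate.

## 3 The Optimality Equation

### 3.1 Finite-Horizon Estimates

The *purchased stock* of a schedule from $x$ is

$$z(t)=x(t)-(x-\lambda t)^+=\min\{x(t),D(t)\}.$$

Let $\widetilde V_T(x)$ be the optimal cost when holding is charged on $z(t)$ only. Then $\widetilde V_T(x)=V_T(x)-S(x)$ for $T\ge\max_ix_i/\lambda_i$.

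The first lemma trades a shortage of stock for a shift in time.

**Lemma 1.** *For $x,y\in Y$ and $T\ge0$, we have $\widetilde V_T(y)\le\widetilde V_{T+\delta(x,y)}(x)$.*

*Proof.* Put $\delta=\delta(x,y)$ and $e=y-x+\lambda\delta\ge0$. Given a schedule from $x$, move each order from its time $t$ to $(t-\delta)^+$, and cancel the first $e_i$ units ordered of each item $i$. No order becomes larger or more expensive. Started from $y$, the new orders give at each time $t>0$ the inventory

$$y-\lambda t+(D(t+\delta)-e)^+=\max\{y-\lambda t,\ x(t+\delta)\}\in Y.$$

The new purchased stock is $\big(x(t+\delta)-(y-\lambda t)^+\big)^+$. It is at most $z(t+\delta)$, because $y-\lambda t\ge x-\lambda(t+\delta)$. Comparing costs proves the lemma. □

To *trim* a schedule at $T$, cancel the last $z_i(T)$ units of each item $i$ ordered before $T$. On $[0,T]$ this replaces $D(t)$ by $\min\{D(t),(\lambda T-x)^+\}$. Feasibility on $[0,T]$ is preserved, $G_T$ does not increase, and the new schedule has $z(T)=0$.

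**Lemma 2.** *Let $\pi$ be a schedule from $x$. Suppose that no schedule from $x$ with the same inventory at $T$ costs less than $G_T(\pi)-\eta$ up to time $T$. Then $z_i(t)\le B_i(\eta)$ whenever $t+x_i(t)/\lambda_i\le T$. If $z(T)=0$, then $z(t)\le B(\eta)$ for all $t\le T$.*

*Proof.* Clearly $z_i(t)\le\overline X_i$. Suppose that $h_i>0$, $0<q\le\overline A$ and $z_i(t)>q$. Cancel the last $q$ units of item $i$ ordered before $t$, and order them separately at time

$$t'=t+(x_i(t)-q)/\lambda_i<T.$$

At a time $r\le t$, the new stock of item $i$ is $\min\{x_i(r),\,x_i(t)-q+\lambda_i(t-r)\}\ge0$. On $[t,t']$ it is $x_i(r)-q\ge0$. After $t'$ it is unchanged.

The change adds at most $C_{\{i\}}$ in fixed cost and saves at least $h_iq(t'-t)$ in holding cost. Hence $h_iq(x_i(t)-q)/\lambda_i\le C_{\{i\}}+\eta$, which gives the first claim.

If $z(T)=0$ and $z_i(t)>0$ for some $t\le T$, then $D_i(T)>0$ and so $x_i(T)=0$. This forces $t+x_i(t)/\lambda_i\le T$, and the first claim applies. □

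Concatenating schedules gives, for every schedule $\pi$ from $x$ and every $a\in A(x)$,

$$V_{T+T'}(x)\le G_T(\pi)+V_{T'}(x(T)),\qquad V_T(x)\le C(a)+V_T(x+a).\tag{4}$$

**Lemma 3.** *There are finite constants $J^*,\Gamma'\ge0$ with $J^*T\le V_T(0)\le J^*T+\Gamma'$ for all $T$.*

*Proof.* The function $v(T)=V_T(0)$ is finite and nondecreasing. Trimming and (4) show that it is subadditive. Hence $J^*=\lim_Tv(T)/T=\inf_Tv(T)/T$ exists.

Let $\Gamma'=C_{\mathcal I}\max\{1,\lceil|B(1)|/\overline A\rceil\}$. Take a schedule from $0$, trimmed at $T+T'$, whose cost is within $\eta\le1$ of $v(T+T')$. Lemma 2 gives $x(T)\le B(1)$. Repeated use of the second inequality in (4) then gives $V_{T'}(x(T))\ge v(T')-\Gamma'$. Letting $\eta\to0$, we obtain

$$v(T+T')\ge v(T)+v(T')-\Gamma'.$$

Thus $v(nT)\ge n(v(T)-\Gamma')$. Divide by $n$ and let $n\to\infty$. □

### 3.2 The Bias Function

Define

$$w(x)=\liminf_{T\to\infty}\big(\widetilde V_T(x)-J^*T\big),\qquad u(x)=w(x)+S(x).$$

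Lemma 3 shows that $w(0)$ is finite, and Lemma 1 gives $w(y)\le w(x)+J^*\delta(x,y)$. In particular,

$$w(0)-J^*\max_i x_i/\lambda_i\le w(x)\le w(0).$$

The same two lemmas give $V_T(x)/T\to J^*$. The function $u$ is bounded below, since $S$ grows quadratically in every unbounded coordinate of $Y$. Passing to lower limits in (4) yields

$$u(x)\le G_T(\pi)-J^*T+u(x(T)),\tag{5}$$

$$u(x)\le C(a)+u(x+a).\tag{6}$$

**Proposition 1.** *Equation (2) holds for every $x\in X$, with the minimum attained. For $x\in Y\setminus X$, we have $w(x)=-J^*\tau(x,0)+w(s(x,0))$.*

*Proof.* Let $x\in X$ and $a\in A(x)$. Waiting for time $\tau(x,a)$ from inventory $x+a$ costs $S(x+a)-S(s(x,a))$. So (6) followed by (5) gives "$\le$" in (2).

For the converse, choose $T_j\to\infty$ along which the lower limit defining $w(x)$ is attained. Choose schedules, trimmed at $T_j$, whose costs are within $1/j$ of $V_{T_j}(x)$. Since $x\in X$, the first order $a^j$ of the $j$th schedule is placed at time $0$. Lemma 2, with $t\downarrow0$, gives $a^j\le B(1)$. We may therefore assume that $a^j\to a$. Write $\tau_j=\tau(x,a^j)$, $s_j=s(x,a^j)$ and $s=s(x,a)$.

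Postpone to time $\tau_j$ every other order placed before $\tau_j$. This preserves feasibility and does not increase cost. For large $j$ it follows that

$$\widetilde V_{T_j}(x)+\frac1j\ \ge\ c(x,a^j)+\widetilde V_{T_j-\tau_j}(s_j)\ \ge\ c(x,a^j)+\widetilde V_{T_j-\tau_j-\delta(s_j,s)}(s),$$

where the last step is Lemma 1. Since $\delta(s_j,s)\to0$,

$$w(x)\ge\liminf_jc(x,a^j)-J^*\tau(x,a)+w(s).$$

If $a=0$, then $\tau(x,a)=0$ and $s=x$, which contradicts $\min_IC_I>0$. So $a\in A(x)$. Eventually $\operatorname{supp}(a)\subseteq\operatorname{supp}(a^j)$, and hence $\liminf_jc(x,a^j)\ge c(x,a)$. Thus $a$ attains equality in (2).

For $x\notin X$, postponing orders to time $\tau(x,0)$ gives $\widetilde V_T(x)=\widetilde V_{T-\tau(x,0)}(s(x,0))$ for large $T$. This proves the last assertion. □

## 4 Proof of the Horizon-Uniform Bound

*Proof of Theorem 1.* (a) The set $\{(x,a):x\in X,\ a\in A(x)\}$ is $\sigma$-compact. On it, the function $c(x,a)-J^*\tau(x,a)+w(s(x,a))-w(x)$ is nonnegative and lower semicontinuous. Its zero set is therefore $\sigma$-compact, and by Proposition 1 it has a nonempty section over every $x\in X$.

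The Arsenin–Kunugui theorem states that a Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel selector on its projection (Kechris, 1995, Theorem 18.18). Let $f$ be such a selector, extended by $0$ outside $X$.

(b) Put $T_N=\sum_{n<N}t_n$. Summing the equalities of Proposition 1 along (1) gives

$$\sum_{n<N}C(a_n)+\int_0^{T_N}h\cdot x(t)\,dt=J^*T_N+u(x)-u(x_N).\tag{7}$$

Every $a_n$ with $n\ge1$ is nonzero, and $u$ is bounded below. Hence $T_N\to\infty$, and $f$ generates a schedule $\pi=\pi^f_x$.

The slack in (5) is nonnegative. It is also nondecreasing in $T$, as one sees by applying (5) to the tails of $\pi$. By (7), it vanishes at every $T_N$ with $t_{N-1}>0$. Therefore

$$G_T(\pi)=J^*T+u(x)-u(x(T))\qquad\text{for all }T.\tag{8}$$

By (5) and (8), Lemma 2 applies to $\pi$ with $\eta=0$ and arbitrarily large horizons. Thus $z(t)\le B$ for all $t$.

Now fix $T$ and put $y=(x-\lambda T)^+$. Every schedule from $x$ that is trimmed at $T$ has inventory $y$ at time $T$. So (5) gives

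$$V_T(x)\ge J^*T+u(x)-u(y).$$

The schedule $\pi$ has inventory $x(T)=y+z(T)$, and $z(T)$ can be delivered in at most $\max\{1,\lceil|B|/\overline A\rceil\}$ orders. By (8) and (6),

$$G_T(\pi)-V_T(x)\le u(y)-u(y+z(T))\le\Gamma.$$

It remains to check the ratio criterion. Every feasible sequence satisfies $\sum_{n<N}c(x_n,a_n)\ge V_{T_N}(x)-S(x)$. Its average cost is thus at least $J^*$ if $T_N\to\infty$, and it is infinite if infinitely many orders occur in finite time. Under $f$, the sum equals $J^*T_N+w(x)-w(x_N)$ with $x_N\le x+B$. So $f$ attains $J^*$.

(c) A schedule from $0$ has an order at time $0$ and another at some time $t>0$. Let $T=t+\eta$ with $\eta>0$. Delete all orders in $[t,T)$ and add $\lambda\eta$ to the first order. The result is feasible up to $T$, and it is cheaper by at least $C_{\mathcal I}-\eta T\,h\cdot\lambda$. Let $\eta\downarrow0$. □

## 5 Cyclic Schedules in the Classical Problem

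In the *classical problem*, $\overline A=\overline X_i=\infty$ and $h_i>0$ for all $i$, and

$$C_I=K_0+\sum_{i\in I}K_i,\qquad K_0>0,\quad K_i\ge0.$$

A schedule is *optimal* if $G_T/T\to J^*$, and *cyclic* if it is periodic in time. Repeating trimmed schedules from $0$ shows that $J^*$ is the infimum of the average costs of cyclic schedules.

Call the interval between two consecutive orders a *cell*. Call the interval between two consecutive orders of item $i$ a *gap* of $i$. Put $H_i=h_i\lambda_i/2$. A gap of length $L$ incurs holding cost at least $H_iL^2$, with equality if the item runs out at its end.

We may therefore take a cyclic schedule in *normal form*, with orders at distinct times and each item ordered only when it runs out. It is then determined by the item sets of its orders and the lengths of its cells.

Multiplying all fixed costs by $\gamma$, and all times and quantities by $\sqrt\gamma$, multiplies every average cost by $\sqrt\gamma$. We call this *rescaling*.

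### 5.1 Instances Without a Cyclic Optimum

Call a schedule *decomposable* if it arises by partitioning the items and running a cyclic schedule on each group. Simultaneous orders may be merged.

**Theorem 2.** *Let $\varepsilon=10^{-4}$, and consider the classical instances with three items and*

$$\lambda=(1,1,1),\qquad h=(2,4,2\varepsilon),\qquad K_0=15,\qquad(K_1,K_2,K_3)=(0,60,\kappa).$$

*For uncountably many $\kappa$ in $\mathcal K=[132\varepsilon-100\varepsilon^2,\ 132\varepsilon+100\varepsilon^2]$, no cyclic schedule and no decomposable schedule is optimal.*

We show that an optimal cycle can be built from two patterns, and that $\kappa$ determines their proportion uniquely. The rational proportions then cannot account for all of $\mathcal K$.

Since $K_1=0$, adding item 1 to every order does not raise the cost. In this subsection, a *cycle* is a cyclic schedule in normal form with item 1 in every order. We call the gaps of item 2 *blocks* and those of item 3 *windows*. Write $\ell$, $b$ and $L$ for the lengths of cells, blocks and windows.

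Put $\rho=30+23\varepsilon$. For parameters $\alpha,\beta$, the *reduced cost* of a cycle of length $T$ is

$$E=\sum_{\rm cells}\big(15(1+\alpha)+\ell^2\big)+\sum_{\rm blocks}\big(60(1+\alpha)+2b^2\big)+\sum_{\rm windows}\big(132\varepsilon+\beta+\varepsilon L^2\big)-\rho T.$$

To a cell whose block has $m$ cells, assign a nominal length $p$, a deviation $d$ and a charge $\chi$:

$$p=\frac{15}{2m+1},\qquad d=\ell-p,\qquad \chi=\frac{30(m-1)(m-2)}{m(2m+1)}+\alpha\Big(15+\frac{60}m\Big).$$

Distribute $30T$ over the cells and $23\varepsilon T$ over the windows, and complete the square in each block. This gives

$$E=\sum_{\text{windows }W}e(W)+2\sum_{\rm blocks}\Big(\sum_{\text{cells of the block}}d\Big)^2,\tag{9}$$

where

$$e(W)=\sum_{\text{cells of }W}(\chi+d^2)+\varepsilon(L-11)(L-12)+\beta.$$

A cell is *single* if $m=1$, in which case $p=5$. It is a *half* if $m=2$, in which case $p=3$. It is *small* if $m\ge3$, in which case the first term of $\chi$ is at least $20/7$. The nominal length $\Lambda$ of a window is the sum of the nominal lengths of its cells.

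**Lemma 4.** *If $\alpha=\beta=0$, then $e(W)\ge-\varepsilon^2$ for every window. Each instance with $\kappa\in\mathcal K$ can be rescaled so that $E\ge0$ for all cycles, with equality exactly for the optimal ones, where*

$$|\alpha|\le7\varepsilon^2,\qquad|\beta-(\kappa-132\varepsilon)|\le\varepsilon^2.$$

*Proof.* Let $\alpha=\beta=0$. A window with a small cell has $e(W)\ge20/7-\varepsilon/4$. For any other window, $\Lambda$ is an integer and there are $n\le\Lambda/3$ cells. Therefore

$$e(W)\ge\frac{(L-\Lambda)^2}{n}+\varepsilon(L-11.5)^2-\frac\varepsilon4\ge\frac{\varepsilon(\Lambda-11.5)^2}{1+n\varepsilon}-\frac\varepsilon4.$$

The right side is at least $-\varepsilon^2$ if $\Lambda\le12$, and it is positive if $\Lambda\ge13$.

By (9), it follows that $J^*(132\varepsilon+\varepsilon^2)\ge\rho$, where $J^*$ is viewed as a function of $\kappa$. The one-window cycle with blocks $(5)$ and $(3,3)$ gives $J^*(132\varepsilon)\le\rho$.

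A change of $\kappa$ by $\Delta$ changes each $C_I$ by a factor of at most $1+|\Delta|/15$. By rescaling, the same is true of $(J^*)^2$. Hence $J^*$ is continuous, and $1+\alpha=(\rho/J^*(\kappa))^2$ satisfies $|\alpha|\le7\varepsilon^2$ on $\mathcal K$. Rescaling by $1+\alpha$ makes the optimal average cost equal to $\rho$. Finally, define $\beta$ by $132\varepsilon+\beta=(1+\alpha)\kappa$. □

In the next two lemmas we fix $\kappa\in\mathcal K$ and use this rescaling.

A window is *good* if it has no small cell and $\Lambda\in\{11,12\}$. It then consists of one single cell and two halves, or of four halves. A cycle is *staggered* if all its windows are good and every order of item 3 separates the two halves of a block.

**Lemma 5.** *In an optimal cycle, $|d|\le25\varepsilon$ for every cell. If an optimal cycle exists, then a staggered one exists.*

*Proof.* An optimal cycle minimizes $E$. Differentiating with respect to the length of one cell gives

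$$\ell+2b=15-\varepsilon(L-11.5),\tag{10}$$

where $b$ and $L$ refer to the block and the window containing the cell. Since $b\ge\ell$, we get $\ell<6$.

If $L>24$, some order splits the window into parts $L',L''>9$. Adding item 3 to that order changes $E$ by $132\varepsilon+\beta-2\varepsilon L'L''<0$, which is impossible. Thus $|L-11.5|\le12.5$.

Equation (10) reads $d+2\sum_{\rm block}d=-\varepsilon(L-11.5)$. Summing it over a block gives $|\sum_{\rm block}d|\le6.25\varepsilon$. Substituting back gives $|d|\le25\varepsilon$.

Next we show that a window that is not good has $e(W)>\varepsilon$. Since $L\le24$, a window has at most eight cells that are not small. Their charges, together with $\beta$, sum to at least

$$-(8\cdot525+101)\varepsilon^2>-0.44\varepsilon.$$

A small cell has $\chi>2$, which settles the case where one is present. Otherwise $|L-\Lambda|\le200\varepsilon=0.02$ and $\Lambda\notin\{11,12\}$. Then $(L-11)(L-12)>1.94$, and again $e(W)>\varepsilon$.

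Suppose that $k\ge1$ windows are not good. The good windows form at most $k$ maximal runs. Each run contains an even number of halves, so either neither of its ends splits a block or both do. In either case, joining the two ends of the run produces a cycle, whose reduced cost is nonnegative.

Joining the ends adds at most one block term to (9), of size at most $2(50\varepsilon)^2=\varepsilon/2$. So the windows of a run and the blocks contained in it contribute at least $-\varepsilon/2$ to the original cycle. All remaining block terms are nonnegative. Hence $E\ge k\varepsilon/2>0$, a contradiction.

All windows are therefore good. By the same parity argument, either every window boundary splits a block or none does. In the first case the cycle is staggered.

In the second case, each window is a cycle by itself. Their reduced costs are nonnegative and sum to zero, so each is optimal. Take one of them and move its only order of item 3 to the middle order of a two-cell block. No gap length changes, and the result is staggered. □

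Window $k$ of a staggered cycle consists of a half with deviation $l_k$, a whole block of $1+\sigma_k$ cells, and a half with deviation $r_k$. Here $\sigma_k\in\{0,1\}$ and $\Lambda=11+\sigma_k$. The *density* $\theta$ of the cycle is the mean of the $\sigma_k$.

**Lemma 6.** *For a given $\kappa$, all optimal staggered cycles have the same density.*

*Proof.* Minimize (9) over the cells of the whole blocks. With $g_\sigma=2+1/(1+\sigma)$, put

$$\varepsilon_\sigma=\frac{\varepsilon g_\sigma}{\varepsilon+g_\sigma},\qquad c_\sigma=\beta+\alpha(165+15\sigma)-\frac\varepsilon4.$$

The minimum is

$$E=\sum_k\Big[l_k^2+r_k^2+2(r_k+l_{k+1})^2+\varepsilon_{\sigma_k}\big(\sigma_k+l_k+r_k-\tfrac12\big)^2+c_{\sigma_k}\Big].$$

Extend the cycle periodically, choose integers with $N_{k+1}=N_k+\sigma_k$, and set

$$\zeta_{2k}=N_k-l_k,\qquad\zeta_{2k+1}=N_{k+1}+r_k.$$

Let $U_\sigma=(\sigma-\frac14,\sigma+\frac14)$. For odd $j$, let $\varphi_j(\Delta)=2\Delta^2$ on $U_0$. For even $j$, let $\varphi_j(\Delta)=\varepsilon_\sigma(\Delta-\frac12)^2+c_\sigma$ on $U_\sigma$, for $\sigma=0,1$. Each derivative $\varphi_j'$ is strictly increasing on its whole domain. If the cycle has $n$ windows, and $\|\cdot\|$ is the distance to the nearest integer, then

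$$E=\sum_{j=0}^{2n-1}\big[\|\zeta_j\|^2+\varphi_j(\zeta_{j+1}-\zeta_j)\big].\tag{11}$$

Call a sequence *admissible* if $\zeta_{j+2n}-\zeta_j$ is a constant integer for some $n$, all $\|\zeta_j\|<1/8$, and each increment $\zeta_{j+1}-\zeta_j$ lies in the domain of $\varphi_j$. Every admissible sequence comes from a staggered cycle with positive cell lengths, so (11) is nonnegative on it. By Lemma 5, an optimal staggered cycle gives an admissible sequence with $E=0$.

Suppose that $\zeta$ and $\zeta'$ come from optimal staggered cycles with $n$ and $n'$ windows and densities $\theta<\theta'$. Then $\zeta_j-\zeta_j'$ tends to $+\infty$ as $j\to-\infty$, and to $-\infty$ as $j\to+\infty$. Let $j$ be the largest index with $\zeta_j>\zeta'_j$, and put

$$\xi=\zeta_j-\zeta'_j>0,\qquad \xi'=\zeta'_{j+1}-\zeta_{j+1}\ge0,\qquad\eta=\min\{\xi,\xi'\}.$$

The increments $\Delta=\zeta_{j+1}-\zeta_j$ and $\Delta'=\zeta'_{j+1}-\zeta'_j$ satisfy $\Delta'=\Delta+\xi+\xi'$.

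Splice the two sequences by repeating the list

$$\zeta_{j+1-2n},\dots,\zeta_j,\ \zeta'_{j+1},\dots,\zeta'_{j+2n'},$$

adding $n\theta+n'\theta'$ at each repetition. The terms of (11) for the spliced sequence are those of $\zeta$ and $\zeta'$ together, except that the increments $\Delta,\Delta'$ are replaced by $\Delta+\eta,\Delta'-\eta$. There are three cases.

*Case 1: $\eta>0$, and $\Delta,\Delta'$ lie in the same interval $U_\sigma$.* The spliced sequence is admissible, and strict convexity gives it $E<0$.

*Case 2: $\eta>0$, $\Delta\in U_0$ and $\Delta'\in U_1$.* Here $j$ is even. Each of $\xi$, $\xi'$, $\Delta+\eta$ and $\Delta'-\eta$ is a difference of two sequence terms, so it is less than $1/4$ from an integer. The integers nearest to $\xi$ and $\xi'$ are nonnegative and sum to $1$. Hence $\eta<1/4$, which gives $\Delta+\eta\in U_0$ and $\Delta'-\eta\in U_1$. The spliced sequence is thus admissible. Since $\varphi_j$ is strictly decreasing on $U_0$ and strictly increasing on $U_1$, it has $E<0$.

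*Case 3: $\eta=0$.* Then $\zeta_{j+1}=\zeta'_{j+1}$, and the spliced sequence is admissible with $E=0$. So the derivative of (11) in the coordinate $j+1$ vanishes both for it and for $\zeta'$. These two sequences agree at $j+1$ and $j+2$. Subtracting the two equations gives $\varphi_j'(\Delta)=\varphi_j'(\Delta')$, although $\Delta<\Delta'$.

Each case is contradictory. □

*Proof of Theorem 2.* For rational $\theta\in[0,1]$, let $\mathcal K_\theta$ be the set of $\kappa\in\mathcal K$ having an optimal staggered cycle of density $\theta$. These sets are disjoint by Lemma 6.

They are also closed. Before rescaling, a staggered cycle of density $\theta$ with $n$ windows has fixed cost $n(165+15\theta+\kappa)$. Let its holding cost be $\mathcal H$ and its length $T$. After the best uniform stretching of time, its squared average cost is

$$4n\mathcal HT^{-2}(165+15\theta+\kappa).$$

If $\mathcal K_\theta\neq\emptyset$, then $4n\mathcal HT^{-2}$ attains a minimum $\mu_\theta$ over such cycles. Consequently

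$$\mathcal K_\theta=\{\kappa\in\mathcal K:J^*(\kappa)^2=\mu_\theta(165+15\theta+\kappa)\},$$

which is closed.

Next, no $\mathcal K_\theta$ contains both endpoints of $\mathcal K$. For $\kappa\in\mathcal K_\theta$, Lemma 4 and (9) give

$$\beta+\alpha(165+15\theta)\le\varepsilon^2.$$

The two one-window staggered cycles with zero deviations give

$$\beta+165\alpha\ge0,\qquad\beta+180\alpha\ge0.$$

At the left endpoint, $\beta\le-99\varepsilon^2$. Then $\alpha>\varepsilon^2/2$ and $15\alpha\theta\le\varepsilon^2$, so $\theta\le2/15$. At the right endpoint, $\beta\ge99\varepsilon^2$. Then $\alpha<-\varepsilon^2/2$ and $15|\alpha|(1-\theta)\le\varepsilon^2$, so $\theta\ge13/15$.

By a theorem of Sierpiński (1918), a compact interval cannot be partitioned into countably many closed sets of which at least two are nonempty. If only countably many points of $\mathcal K$ lay outside the sets $\mathcal K_\theta$, adjoining them as singletons would give such a partition. So uncountably many points lie outside. By Lemma 5, none of them has an optimal cyclic schedule.

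Finally, suppose that a decomposable schedule is optimal for such a $\kappa$. Merge the groups whose periods are commensurable. At least two groups remain, since the schedule is not cyclic. Different groups now order simultaneously only finitely often, so $J^*$ is the sum of their average costs. No group can then be improved by stretching time, so stretching one by a factor $1+\eta$ raises its average cost by $O(\eta^2)$.

Take two groups, with periods $T$ and $T'$. For a large integer $k$, stretch the second by a factor $1+O(1/k)$ so that its period divides $kT$. Shift it so that it shares an order with the first group every $kT$ time units. This saves at least $K_0/(kT)$ and costs $O(k^{-2})$. The average cost falls below $J^*$, a contradiction. □

### 5.2 How Close Cyclic Schedules Come

Let $J_N$ be the infimum of the average costs of cyclic schedules with at most $N$ orders per cycle. Adelman and Klabjan (2005, Theorem 4) showed that $J_N\to J^*$.

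**Theorem 3.** *In the classical problem, the following hold.*

*(a) For each instance and each $k>0$, $J_N-J^*=o(N^{-k})$.*

*(b) Fix $\lambda$ and $h$. For Lebesgue-almost every $K=(K_0,(K_i))\in(0,\infty)^{1+|\mathcal I|}$, all optimal schedules have the same long-run frequency of orders, and of orders containing each item. These frequencies are positive and their ratios are rational.*

Let $\pi=\pi^f_0$, and let $I_k$ be the item set of its $k$th order. By (5) and (8), $\pi$ has the following property.

> **(P)** No change to $\pi$ on a bounded interval that ends at the same inventory, possibly at a different time, can lower the cost minus $J^*$ times the duration.

The inventory of $\pi$ never exceeds $B$. Merging an order into the preceding one saves at least $K_0$, so every cell length satisfies $\ell_k\ge K_0/(h\cdot B)$. An item is ordered only when it runs out, since otherwise a little of its preceding order could be deferred to the current one. Every gap therefore has length at most $\overline L=\max_iB_i/\lambda_i$.

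**Lemma 7.** *There is $R>2\overline L$ such that, for every partition of the items into two nonempty groups, every closed time interval of length $2R$ contains an order of $\pi$ with items from both groups.*

*Proof.* Suppose that the interval $[t_0,t_0+2R]$ contains no such order. Choose orders of the first and second groups at times $t_1,t_2\in[t_0+R,t_0+R+\overline L]$. Let $\psi$ be the continuous function that vanishes outside the interval, is linear on each side of $t_1$ within it, and has $\psi(t_1)=t_2-t_1$. Its slopes have absolute value at most $\overline L/(R-\overline L)<1$.

For $|\eta|\le1$, move each order of the first group from its time $t$ to $t+\eta\psi(t)$, and adjust the quantities to the new gaps. The change in holding cost is a quadratic polynomial in $\eta$. By (P), it has no linear term. Since $O(R)$ gaps each change by $O(1/R)$, its value at $\eta=1$ is $O(1/R)$.

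At $\eta=1$ two orders coincide, and merging them saves $K_0$. This contradicts (P) for large $R$. □

With two items, Lemma 7 shows that $\pi$ returns to inventory $0$, so $\pi$ is cyclic by stationarity. The one-item case is immediate. Three is thus the least number of items for which the conclusion of Theorem 2 can hold in the classical problem. We claim no novelty for the two-item case, whose study goes back at least to Andres and Emmons (1975).

**Lemma 8.** *There is $\gamma\in(0,1)$ with the following property. If $k,k'\ge m$ and $I_{k+j}=I_{k'+j}$ for $|j|\le m$, then*

$$|\ell_k-\ell_{k'}|+|x_k-x_{k'}|=O(\gamma^m),$$

*with a constant depending only on the instance.*

*Proof.* Let $m_0$ bound the number of orders in an interval of length $2R$. For a gap $e$ of item $i$, put $H_e=H_i$, and let $\mathbf 1_e$ be the indicator vector of its cells. The infinite matrix

$$Q=\sum_eH_e\mathbf 1_e\mathbf 1_e^{\mathsf T}$$

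has bounded entries and bandwidth at most $m_0$. Varying one cell length in (P) gives $Q\ell=(J^*/2)\mathbf 1$.

View orders as vertices and gaps as edges. By Lemma 7, the orders in the interval of length $2R$ that starts at order $k$ form a connected graph. So orders $k$ and $k+1$ are joined by a path of at most $m_0$ gaps within that interval.

For any finitely supported vector $d$, the entry $d_k$ is a signed sum of the numbers $\mathbf 1_e^{\mathsf T}d$ along this path. Each gap is used for at most $m_0$ values of $k$. By Cauchy–Schwarz,

$$\sum_kd_k^2\le m_0^2\sum_e(\mathbf 1_e^{\mathsf T}d)^2.$$

Thus $Q$ is bounded and uniformly positive definite on square-summable sequences.

For small $\eta>0$, the matrix $P=\mathrm{Id}-\eta Q$ therefore has operator norm $r<1$. Iterating $\ell=P\ell+(\eta J^*/2)\mathbf 1$ gives

$$\ell=P^j\ell+\frac{\eta J^*}2\sum_{i<j}P^i\mathbf 1.$$

Each entry of $P^j\ell$ has absolute value at most $r^j\overline L\sqrt{2jm_0+1}$. The $k$th entry of the sum depends only on the item sets within $(j+1)m_0$ positions of $k$. Taking $j=\lfloor m/m_0\rfloor-1$ for large $m$ proves the estimate for $\ell$.

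Each component $x_{i,k}$ is $\lambda_i$ times the total length of the cells from order $k$ up to the first order at or after $k$ that contains $i$. There are at most $m_0$ such cells, so the estimate for $x$ follows. □

The next lemma is essentially due to Bressaud and Quas (2007). We include a proof.

**Lemma 9.** *For every infinite word over a finite alphabet, there are periodic words, of period $e^{o(m)}$ as $m\to\infty$, all of whose subwords of length $m$ occur in the given word.*

*Proof.* Let $p(m)$ count the subwords of length $m$. Since $\log p$ is subadditive, $\omega=\lim_m m^{-1}\log p(m)=\inf_m m^{-1}\log p(m)$ exists.

Form a directed graph on these subwords, with an arc from $v$ to $v'$ when $vv'$ occurs. It contains an infinite walk, and hence a cycle. Let a shortest cycle have $g+1$ vertices. It spells a periodic word of period $(g+1)m$ with the required subwords.

If $g\ge1$, any set of at most $g$ vertices induces an acyclic graph, which has at most one Hamiltonian path. A subword of length $gm$ therefore consists of $g$ distinct pieces of length $m$, and it is determined by the set of these pieces. Hence

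$$e^{\omega gm}\le p(gm)\le\binom{p(m)}g\le\Big(\frac{e\,p(m)}g\Big)^g.$$

So $g\le e\,p(m)e^{-\omega m}=e^{o(m)}$. □

*Proof of Theorem 3.* (a) Apply Lemma 9 to the word $(I_k)$ with subword length $2m+1$, where $m>m_0$. This gives a periodic word $(I'_j)$ of period $n=e^{o(m)}$, in which every item occurs. Choose $k(j)$, periodically in $j$, as the center of an occurrence of $I'_{j-m}\cdots I'_{j+m}$ in $(I_k)$. Form the cyclic schedule in normal form with item sets $I'_j$ and cell lengths $\ell_{k(j)}$.

For $0\le i\le m_0$, the positions $k(j+i)$ and $k(j)+i$ have the same item sets within distance $m-m_0$. By Lemma 8, the $j$th order of the cyclic schedule differs from $a_{k(j)}$ by $O(\gamma^m)$, and it has the same support. Likewise $|x_{k(j+1)}-x_{k(j)+1}|=O(\gamma^m)$.

When items are ordered only as they run out, $c(x,a)=C(a)+S(a)$. By (2), the cost of one cycle minus $J^*$ times its length is therefore

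$$\sum_{j=1}^n\big[c(x_{k(j)},a_{k(j)})-J^*\ell_{k(j)}\big]+O(n\gamma^m)=\sum_{j=1}^n\big[w(x_{k(j)})-w(x_{k(j)+1})\big]+O(n\gamma^m).$$

Since $w$ is Lipschitz, the last sum telescopes up to an error $O(n\gamma^m)$. Cell lengths are bounded below, so $J_n-J^*=O(\gamma^m)$.

For any fixed $M>0$, take $m=\lceil M\log N\rceil$. Then $n\le N$ for large $N$, and $J_N-J^*=O(N^{-M\log(1/\gamma)})$. As $M$ is arbitrary, (a) follows.

(b) The function $J^*(K)$ is an infimum of affine functions, so it is concave. By Alexandrov's theorem, a finite concave function has a second-order expansion at almost every point (Evans and Gariepy, 1992, §6.4). At such a point $K$,

$$J^*(K+\Delta)=J^*(K)+g\cdot\Delta+O(|\Delta|^2).$$

For an optimal schedule, let $\nu(T)$ list the number of all orders before $T$ and the number containing each item, all divided by $T$. Evaluating this schedule at the costs $K+\Delta$ gives

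$$\liminf_{T\to\infty}\nu(T)\cdot\Delta\ge g\cdot\Delta-O(|\Delta|^2)$$

for all small $\Delta$. Hence $\nu(T)\to g$. Since the gaps of $\pi$ are bounded, every coordinate of $g$ is positive.

By (a), for every large $N$ there is a cyclic schedule with at most $N$ orders and average cost at most $J^*+N^{-6}$. Its frequency vector $\nu^N$ satisfies

$$(\nu^N-g)\cdot\Delta\ge-N^{-6}-O(|\Delta|^2).$$

Taking $\Delta$ to be $\pm N^{-3}$ times each unit vector gives $|\nu^N-g|=O(N^{-3})$.

The ratio $\nu_i^N/\nu_0^N$ is thus a fraction with denominator at most $N$, within $O(N^{-3})$ of $g_i/g_0$. If the fractions for $N$ and $N+1$ differ, they differ by at least $1/(N(N+1))$. They are therefore eventually constant, and $g_i/g_0$ is rational. □

Three questions are left open. We do not know the best constant in (3) when $\overline A$ is finite. The proof of Theorem 2 does not identify a particular $\kappa$, or show that one can be rational. Finally, rational frequency ratios are necessary for a cyclic optimum, but we have not shown that almost every classical instance has a cyclic optimum.
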